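# Minimax Rates for Off-policy Evaluation of History-dependent Policies in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of off-policy evaluation (OPE) in partially observable Markov decision processes (POMDPs) with large observation spaces. Zhang and Jiang (2025) showed that maximum likelihood evaluates history-dependent policies from order $H^4C_A^2C_H^2C^4\cdot\epsilon^{-2}\log(|\mathcal M|/\delta)$ trajectories, where $C_A$, $C_H$ and $C$ measure action coverage, belief coverage and outcome revealing. We improve this guarantee for the same algorithm under the same assumptions. With single-step revealing and $S$ states, the leading factor becomes $H^3C_AC_HC\min\{C,S\}$. With multi-step revealing, it becomes $(H^3C_A+H^4/\ell^2)C_HC^2$, where $\ell=\lceil\log_{C_A}H\rceil$. We also prove that, in explicit parameter ranges, no estimator improves either factor by more than a constant, even with two candidate models. The two forms of revealing are therefore separated by a factor nearly linear in the horizon.

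## 1 Introduction

In OPE, a learner estimates the return of a target policy $\pi_e$ from trajectories of a behavior policy $\pi_b$. Importance sampling does this in any POMDP, at a cost exponential in the horizon $H$. The cost becomes polynomial when logged histories cover the belief space and logged outcomes reveal the latent state. This was established for memoryless targets by Zhang and Jiang (2024), building on Uehara et al. (2023), and for arbitrary targets by Zhang and Jiang (2025).

The last work treats two settings: single-step revealing with any $\pi_b$, and multi-step revealing with memoryless $\pi_b$. Jajoo (2026) and Luo et al. (2026) have since shown that the remaining combination is exponentially hard. These results identify the tractable settings, but leave a quantitative question:

<p align="center"><i>What is the optimal sample complexity where OPE is tractable, and does it depend on how the state is revealed?</i></p>

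**Table 1.** Sample complexities, with $\ell=\lceil\log_{C_A}H\rceil$. Upper bounds are multiplied by $\epsilon^{-2}\log(|\mathcal M|/\delta)$ and lower bounds by $\epsilon^{-2}\log(1/\delta)$. The lower bounds hold in the ranges given in Section 3.2.

| Setting | Zhang and Jiang (2025), upper bound | This paper, upper and lower bounds |
|---|---|---|
| Single-step revealing, any $\pi_b$ | $H^4C_A^2C_H^2C_O^4$ | $H^3C_AC_HC_O\min\{C_O,S\}$ (Theorems 2, 5) |
| Multi-step revealing, memoryless $\pi_b$ | $H^4C_A^2C_H^2C_F^4$ | $(H^3C_A+H^4/\ell^2)C_HC_F^2$ (Theorems 3, 6) |

Table 1 gives our answer. Three features stand out.

- **Coverage and revealing.** The exponent of every coefficient is halved, and none can be lowered further in general. Under single-step revealing, the dependence on $C_O$ changes from quadratic to linear at $C_O\approx S$.
- **Single-step vs. multi-step revealing.** For constant $C_A$, the optimal horizon factors are $H^3$ and $H^4/\log^2H$. The logarithm appears in both the upper and the lower bound.
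- **Prior knowledge.** A modified estimator attains the same rates without knowing the state space or the revealing coefficient (Section 5).

## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For matrices, $\|\cdot\|_1$ is the induced norm. For a matrix $U$ whose columns are distributions, let
$$\Sigma(U)=U^\top\mathrm{diag}(U\mathbf 1)^{-1}U,$$
with zero rows omitted. This matrix is symmetric and positive semidefinite, and $\Sigma(U)\mathbf 1=\mathbf 1$. The Hellinger distance is given by $D(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

**POMDP Setup.** All spaces are finite and $H\ge2$. At step $h$, the latent state $s_h\in\mathcal S_h$ emits $o_h\sim\mathbb O_h(\cdot\mid s_h)$, with known reward $R(o_h)\in[0,1]$. The agent takes $a_h$, and $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$. We write $S=\max_{h<H}|\mathcal S_h|$.

**Histories and Policies.** The history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. The belief $\mathbf b(\tau_{h-1})$ is the law of $s_h$ given $\tau_{h-1}$. A policy draws $a_h$ given $(\tau_{h-1},o_h)$, and it is memoryless if it uses only $(h,o_h)$. Its expected total reward in model $M$ is $J_M(\pi)$.

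**The Outcome Matrix.** The future is $f_h=(o_h,a_h,\dots,a_{H-1},o_H)$. For memoryless $\pi_b$, column $s$ of $U_h$ is the law of $f_h$ given $s_h=s$ under $\pi_b$.

**Learning Goal.** The learner receives $n$ independent trajectories of $\pi_b$ in an unknown model $M^\star$. An estimator is $(\epsilon,\delta)$-accurate on a class if, whichever member is $M^\star$, it is within $\epsilon$ of $J_{M^\star}(\pi_e)$ with probability at least $1-\delta$.

**Assumption A (Action coverage).** $\pi_b$ is known and gives every action probability at least $1/C_A$, where $C_A\ge2$.

**Assumption B (Realizability).** The learner has a finite class $\mathcal M\ni M^\star$ of models with common spaces and rewards.

## 3 Information-theoretic Hardness

### 3.1 Key Assumptions and Existing Results

We use the conditions of Zhang and Jiang (2025). Each is required for all $h<H$.

**Assumption C (Belief coverage).** $\Sigma_{H,h}:=\mathbb E_{\pi_b}[\mathbf b(\tau_{h-1})\mathbf b(\tau_{h-1})^\top]\succeq I/C_H$.

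**Assumption D (Single-step revealing).** $\|\Sigma(\mathbb O_h)^{-1}\|_1\le C_O$.

**Assumption E (Multi-step revealing).** $\pi_b$ is memoryless and $\|\Sigma(U_h)^{-1}\|_1\le C_F$.

Taking traces in Assumption C shows that $S\le C_H$.

**Theorem 1 (Zhang and Jiang, 2025, Theorems 4 and 5).** *Assume A–C and either D or E, with revealing coefficient $C$. With probability at least $1-\delta$, pre-filtered maximum likelihood has error $\lesssim H^2C^2C_AC_H\sqrt{\log(|\mathcal M|/\delta)/n}$.*

Their theorems also allow $C_AC_H$ to be replaced by a ratio that depends on the fitted model. Our comparison concerns the guarantee in terms of the assumed coefficients.

### 3.2 Hardness Results

Define
$$K_O=HC_AC_HC_O\min\{C_O,S\},\qquad K_F=\Big(HC_A+\frac{H^2}{\ell^2}\Big)C_HC_F^2,\qquad \ell=\Big\lceil\frac{\log H}{\log C_A}\Big\rceil .$$
Let $\Lambda_0$ be a sufficiently large universal constant. Both lower bounds assume
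$$H\ge\Lambda_0,\quad C_A\ge16,\quad \epsilon\le H/96,\quad\delta\le1/8,\quad C_H,C_O,C_F\in[\Lambda_0,2^{H/64}].$$
Some cap on the coefficients is necessary, because the cost of importance sampling does not depend on them.

**Theorem 2 (Single-step lower bound).** *Let $\Lambda_0\le S\le C_H$. There are two POMDPs with at most $S$ states per step, a memoryless $\pi_b$ and a constant $\pi_e$, such that both models satisfy A, C and D, and every $(\epsilon,\delta)$-accurate estimator on the pair needs*
$$n\gtrsim H^2K_O\,\epsilon^{-2}\log(1/\delta).$$

**Theorem 3 (Multi-step lower bound).** *Let $C_F\le C_H$. There are two POMDPs, a memoryless $\pi_b$ and a constant $\pi_e$, such that both models satisfy A, C and E, and every $(\epsilon,\delta)$-accurate estimator on the pair needs $n\gtrsim H^3C_AC_HC_F^2\,\epsilon^{-2}\log(1/\delta)$. If also $C_F\ge H^{21}$ and $C_H\ge H^{21}C_F$, the instance can be chosen so that*
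$$n\gtrsim H^2K_F\,\epsilon^{-2}\log(1/\delta).$$

The proofs are in Appendix B. We have not optimized the exponent 21.

In both constructions, probability leaks from a main state into a hidden bank of states with an unknown sign. The target accumulates all the leaks, while the behavior policy sees each one only faintly. For Theorem 2, the evidence from different leaks adds up.

The $H^4/\ell^2$ term comes from preventing this accumulation. There are $m\asymp H/\ell$ leaks, and leak $j$ perturbs the joint law of an early observation $u$ and a late observation $v$ by $\chi_j(u)\chi_j(v)$, where the $\chi_j$ are group characters. These perturbations sum to a spike on $u=v$. A branch common to both models also produces $u=v$ and masks the spike. The $m$ leaks together are then only as informative as one.

## 4 Positive Results for Model-based Algorithms

We analyze the algorithm of Zhang and Jiang (2025) without changes. It discards the candidates that violate the relevant revealing assumption, maximizes the likelihood over the rest to obtain $\widehat M$, and reports $J_{\widehat M}(\pi_e)$.

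Our guarantees follow from a deterministic inequality, proved in Appendix A.

**Proposition 4 (Change of policy).** *Let $M,M'$ share their horizon, actions and observations, but not necessarily their states. Let $P,Q$ be their trajectory laws under $\pi_b$. Suppose A holds, $M$ satisfies C, and $M'$ satisfies D or E. Set $K=K_O$ or $K_F$ accordingly, with $S$ counting the states of $M'$. For every policy $\pi$ and every $\varphi(\tau_{H-1},o_H)\in[0,1]$,*
$$|\mathbb E_M^\pi\varphi-\mathbb E_{M'}^\pi\varphi|\lesssim\sqrt K\,D(P,Q).$$

### 4.1 Guarantee under Single-step Revealing

**Theorem 5.** *Under A–D, with probability at least $1-\delta$,*
$$\sup_{\pi_e}|J_{M^\star}(\pi_e)-J_{\widehat M}(\pi_e)|\lesssim\sqrt{\frac{H^3C_AC_HC_O\min\{C_O,S\}\log(|\mathcal M|/\delta)}{n}}.$$

Both policies may depend on the whole history. The proof constructs one statistic of a logged trajectory that is unbiased for the target value in both $M^\star$ and $\widehat M$. Its terms at nonadjacent steps are uncorrelated under $\widehat M$, which saves a factor of $H$ in sample complexity.

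### 4.2 Guarantee under Multi-step Revealing

**Theorem 6.** *Under A–C and E, with probability at least $1-\delta$,*
$$\sup_{\pi_e}|J_{M^\star}(\pi_e)-J_{\widehat M}(\pi_e)|\lesssim\sqrt{\frac{(H^3C_A+H^4/\ell^2)\,C_HC_F^2\log(|\mathcal M|/\delta)}{n}}.$$

Here every term of the statistic depends on the distant future, so the terms may be correlated. The fluctuations of the action weights still form a martingale, which keeps $C_A$ out of the $H^4$ term. Importance weighting within blocks of about $\ell$ steps then reduces the number of correlated terms to about $H/\ell$.

In the ranges of Section 3.2, these upper bounds match the lower bounds up to universal constants whenever $|\mathcal M|$ is bounded or $\delta\le1/|\mathcal M|$.

## 5 State-Space Mismatch

Suppose the candidates have arbitrary state spaces, and we know only that one of them has the same trajectory law as $M^\star$ under $\pi_b$. Maximum likelihood can then fail, with or without pre-filtering (Zhang and Jiang, 2025, Theorem 7). Their positive result for this case requires the candidates themselves to be revealing.

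Proposition 4 removes that requirement. Compute the unfiltered maximizer $\widetilde M$. Consider all finite POMDPs whose law under $\pi_b$ is within Hellinger distance $r_n=\sqrt{2\log(|\mathcal M|/\delta)/n}$ of that of $\widetilde M$. Among them, choose $\widehat M$ whose revealing cost is at most twice the infimum. The cost is $C_O\min\{C_O,S\}$ in the single-step case and $C_F^2$ in the multi-step case.

**Theorem 7.** *For this estimator, Theorems 5 and 6 hold with Assumption B replaced by the weaker condition above. No knowledge of $S$, $C_H$, $C_O$ or $C_F$ is needed.*

The proof is in Appendix A. As with the other results, we make no computational claim.

## 6 Related Works

**OPE in POMDPs.** Uehara et al. (2023) introduced future-dependent value functions. The weighted inverse and the history weights in Appendix A are adapted from Zhang and Jiang (2024). The closest result to Proposition 4 is Theorem 2 of Luo et al. (2026), which also bounds value differences by Hellinger distance. It allows history-dependent logging, but assumes a memoryless target and value decoders valid across all candidates. Its sample bound is quadratic in $C_AC_H$. The lower bounds of Jajoo (2026) and Luo et al. (2026) use a target that preserves information which the behavior policy erases. Ours share that device, but must control polynomial factors under memoryless logging.

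**OPE in MDPs.** Our statistic has the doubly robust form of Jiang and Li (2016) and Kallus and Uehara (2020). Combining marginal weights with short products of action ratios follows Yuan et al. (2021). We use both ideas only in the analysis.

**Online Learning in POMDPs.** Liu et al. (2022) analyzed maximum likelihood under revealing conditions, and Chen, Bai and Mei (2022) sharpened such analyses using Hellinger distance. In those works the learner chooses how data are collected.

## 7 Conclusion

We determined the optimal joint dependence on the horizon, coverage and revealing coefficients in both tractable settings of Zhang and Jiang (2025), within the ranges of Section 3.2. Two questions remain. Our two-model lower bounds do not show that the $\log|\mathcal M|$ factor is necessary. Also, when $C_A<H$ and the polynomial size conditions of Theorem 3 fail, the multi-step bounds can differ by a factor of order $1+H/(C_A\ell^2)$.

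## References

- F. Chen, Y. Bai, S. Mei. Partially observable RL with B-stability. arXiv:2209.14990, 2022.
- P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. ICML, 2016.
- N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. JMLR, 2020.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
- Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, C. Chen. Revealing after overwriting. arXiv:2610.05063, 2026.
- M. Uehara et al. Future-dependent value-based off-policy evaluation in POMDPs. NeurIPS, 2023.
- C. Yuan, Y. Chandak, S. Giguere, P. Thomas, S. Niekum. SOPE: Spectrum of off-policy estimators. NeurIPS, 2021.
- Y. Zhang, N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. NeurIPS, 2024.
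- Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. ICLR, 2025.

## A Proofs for Sections 4 and 5

### A.1 Proof of Proposition 4

Write $D=D(P,Q)$. The left side is at most 1, so we may assume $KD^2\le1$. Let $C\ge1$ be the revealing coefficient. We use the following choices.

- Single-step case: $y_h=o_h$, $U=\mathbb O_h$ and $k=1$.
- Multi-step case: $y_h=f_h$, $U=U_h$ and $k=\max\{1,\lfloor\log H/(2\log C_A)\rfloor\}$.

The matrix $U$ is always that of $M'$. Choose cut points $1=h_0<\dots<h_B=H$ with gaps at most $k$ and $B=\lceil(H-1)/k\rceil$. In the multi-step case $\ell\le4k$, and either $k=1$ or $C_A^k\le\sqrt H\lesssim H/k$. Hence
$$BC_A^k+B^2\lesssim HC_A+H^2/\ell^2.\tag{1}$$

**Values.** For a history $\tau'$ of length $h-1$, let $v_h(\tau')_s\in[0,1]$ be the expectation of $\varphi$ when $M'$ starts from $s_h=s$ and follows $\pi$. Here $\tau'$ is prepended to the sequence seen by both $\pi$ and $\varphi$. Define
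$$V_h(\cdot\,;\tau')=\mathrm{diag}(U\mathbf 1)^{-1}U\,\Sigma(U)^{-1}v_h(\tau')\quad(h<H),\qquad V_H(o;\tau')=\varphi(\tau',o),$$
with value zero on zero rows of $U$. Then
$$\mathbb E_{M'}[V_h\mid s_h=s]=v_h(\tau')_s,\qquad|V_h|\le C,\qquad\mathbb E_{M'}[V_h^2\mid s_h]\le\kappa:=C\min\{C,S\}.\tag{2}$$
The first claim is $U^\top V_h=v_h$. The second holds because $\mathrm{diag}(U\mathbf 1)^{-1}U$ has stochastic rows and $\Sigma(U)^{-1}$ is symmetric. The third follows from the second and from $\sum_y(U\mathbf 1)_yV_h(y)^2=v_h^\top\Sigma(U)^{-1}v_h\le CS$. At $h=H$, all three are immediate.

**Weights.** Using the beliefs of $M$, put $w_h(\tau;\tau')=\mathbf b(\tau)^\top\Sigma_{H,h}^{-1}\mathbf b(\tau')$, and set it to zero if $\tau$ is impossible in $M$. Then
$$\mathbb E_P[w_h(\tau_{h-1};\tau')\mathbf b(\tau_{h-1})]=\mathbf b(\tau'),\qquad\mathbb E_Pw_h^2\le C_H,\qquad|w_h|\le C_H.\tag{3}$$

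**The statistic.** For $0\le i<B$, write $h=h_i$ and $h'=h_{i+1}$. Let $x=(o_h,a_h,\dots,o_{h'-1},a_{h'-1})$ be the logged block. Let $\mathbb E'$ average over an independent history $\tau'$ of length $h-1$ generated by $\pi$ in $M$. Define
$$\mu_i(\tau')=\prod_{t=h}^{h'-1}\frac{\pi(a_t\mid\tau',o_h,a_h,\dots,o_t)}{\pi_b(a_t\mid\tau_{t-1},o_t)},$$
$$X_i=\mathbb E'\Big[w_h(\tau_{h-1};\tau')\big\{\mu_i(\tau')V_{h'}(y_{h'};\tau'x)-V_h(y_h;\tau')\big\}\Big],\qquad X=V_1(y_1;\emptyset)+\sum_iX_i.$$

In either model, the conditional mean of the braces given $(\tau_{h-1},s_h)$ depends only on $s_h$ and $\tau'$. Indeed, $\mu_i$ replaces $\pi_b$ by $\pi$ within the block, and the law of $y_t$ given $s_t$ does not depend on the past.

Under $Q$, this conditional mean is zero by (2) and the definition of $v_h$. Therefore $\mathbb E_QX=\mathbb E^\pi_{M'}\varphi$.

Under $P$, (3) gives $\mathbb E_PX_i=G_{h'}-G_h$, where
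$$G_h=\mathbb E'\sum_s\mathbf b(\tau')_s\,\mathbb E_M[V_h(y_h;\tau')\mid s_h=s].$$
Since $G_1=\mathbb E_PV_1$, the sum telescopes to $\mathbb E_PX=G_H=\mathbb E_M^\pi\varphi$.

**Change of measure.** Write $P-Q=2\sqrt Q(\sqrt P-\sqrt Q)+(\sqrt P-\sqrt Q)^2$. Cauchy–Schwarz gives
$$|\mathbb E_PX-\mathbb E_QX|\le2D\sqrt{\mathbb E_QX^2}+D^2\|X\|_\infty.$$
In both cases $\|X\|_\infty\le C+2BC_A^kC_HC\lesssim K$, and $KD^2\le\sqrt KD$. It remains to prove $\mathbb E_QX^2\lesssim K$.

Let $W_i=\mathbb E'|w_{h_i}|$. By (3) and $D^2\le1/K\le1/C_H$,
$$\|W_i\|_{L^2(Q)}\le\|W_i\|_{L^2(P)}+D\|W_i\|_\infty\le2\sqrt{C_H}.\tag{4}$$

**Single-step case.** The term $X_i$ is a function of $\tau_{h_i+1}$ and has $Q$-mean zero given $\tau_{h_i-1}$. So $X_i$ and $X_j$ are orthogonal when $|i-j|\ge2$. The conditional second moment of $\mu_i$ is at most $C_A$. Minkowski's inequality and (2) give
$$\mathbb E_Q[X_i^2\mid\tau_{h_i-1}]\le4C_A\kappa W_i^2.$$
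With (4), this yields $\mathbb E_QX^2\lesssim HC_AC_H\kappa=K_O$.

**Multi-step case.** Let $A_i=\mathbb E'[|w_{h_i}|\mu_i]$, a function of $\tau_{h_{i+1}-1}$. Its conditional mean given $\tau_{h_i-1}$ is $W_i$, and $0\le A_i\le C_A^kW_i$. Thus the $A_i-W_i$ are martingale differences with second moments at most $4C_A^kC_H$. By (2),
$$|X|\le C\Big(1+\sum_i(A_i-W_i)+2\sum_iW_i\Big).$$
By (4) and (1), $\mathbb E_QX^2\lesssim C^2C_H(BC_A^k+B^2)\lesssim K_F$. ∎

### A.2 Proofs of Theorems 5–7

Let $P$ be the true law and $Q$ a candidate law. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $Q$ has likelihood at least that of $P$ is at most
$$\Big(\sum\sqrt{PQ}\Big)^n\le e^{-nD(P,Q)^2/2}.$$
By a union bound, with probability at least $1-\delta$ the maximizer is within $r_n$ of $P$.

For Theorems 5 and 6, note that $M^\star$ survives pre-filtering. Apply Proposition 4 with $M=M^\star$, $M'=\widehat M$ and $\varphi=\frac1H\sum_hR(o_h)$.

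For Theorem 7, on the same event $M^\star$ is feasible in the final selection. Hence $\widehat M$ has at most twice its revealing cost and lies within $2r_n$ of it. Proposition 4 applies again. ∎

## B Proofs for Section 3

Fix a large universal constant $\Lambda$, and then take $\Lambda_0$ sufficiently large in terms of $\Lambda$. When we verify Assumptions C–E, hidden constants do not depend on $\Lambda$.

### B.1 Common Structure

**Actions and time.** There are five actions: *keep*, and four *deviations* $(\alpha,\beta)\in\{\pm1\}^2$. The target always keeps. Put $p=1/C_A$ and $L=\lfloor H/16\rfloor$.

An episode opens with a preamble of $L_0\le L$ steps. There $\pi_b$ gives probability $1/4$ to each deviation with $\alpha=-1$, and $1/6$ to each other action. The former write the bit 1 and the latter write 0. Thus $\pi_b$ writes a uniform *address* in $\{0,1\}^{L_0}$, and $\pi_e$ writes the zero address.

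During the preamble, the state is the prefix written so far and is observed exactly. The full address determines the next state, whose time we call $t=0$. Up to and including this time, the revealing matrices are identities and the belief matrices are diagonal with entries at least $2^{-L_0}$.

From time 0 onward, $\pi_b$ keeps with probability $p$ and otherwise deviates uniformly. Assumption A therefore holds. From here on, we index matrices by $t$.

**States.** A *visible* state emits its own name, which no other state emits. The other states are *hidden* and occur only at times $1,\dots,T$, where $T\le H/4+1$. Every hidden state $s$ has a visible *twin* $\bar s$.

After time $T$, all states are visible and absorbing. They include $r_+$, which then pays 1 per step, and $r_-$. There are no other rewards. So reaching $r_+$ is worth at least $H/2$.

The hidden states include $\mathsf{main}_z$ and $\mathsf{bank}(\sigma,c)$, for $z,\sigma\in\{\pm1\}$ and $c\in[d]$. To *enter the bank with sign $\sigma$* is to move to $\mathsf{bank}(\sigma,c)$ with a fresh uniform $c$. Every hidden observation contains a *symbol* in $[d]$. It equals $c$ in a bank state and is uniform in other hidden states.

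**The two models.** The models $M_\theta$, $\theta=\pm1$, differ only at $m$ *leaks*. At a leak, $\mathsf{main}_z$ enters the bank with sign $\theta z$ with probability
$$\lambda=48\epsilon/(Hm).$$
Note that $m\lambda\le1/2$. In each construction, the target's probabilities of reaching $r_+$ will differ by at least $\frac14(1-(1-\lambda)^m)\ge m\lambda/8$. The two values then differ by at least $3\epsilon$.

An accurate estimator therefore identifies $\theta$ with error probability at most $\delta$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-n\mathrm{KL}(P_+\|P_-)}$, where $P_\theta$ is the law of one logged trajectory. Hence
$$n\gtrsim\log(1/\delta)/\mathrm{KL}(P_+\|P_-).\tag{5}$$

**Bounding the divergence.** An *excursion* is a maximal run of hidden states, together with the visible state that ends it. Transitions out of visible states do not depend on $\theta$. By the chain rule, the divergence in (5) is the expected sum of the divergences of the observed excursions.

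The logged actions do not depend on observations. So each of these divergences is at most the average, over action sequences, of the conditional value of
$$\chi^2=\sum(P_+-P_-)^2/P_-.$$

**Bounding the revealing coefficient.** Merging rows of $U$ can only decrease $\Sigma(U)$ in the semidefinite order, by Cauchy–Schwarz (see also Jajoo, 2026). Truncating futures at their first visible state leaves $\Sigma(U)$ unchanged, since the remainder has the same conditional law in every column. We always truncate in this way.

Let $\mathbf k_c=(e_{\mathsf{bank}(+,c)}-e_{\mathsf{bank}(-,c)})/\sqrt2$. Let $\Pi$ be the orthogonal projection onto the complement of their span.

**Lemma 8.** *Let $\Sigma$ be a symmetric $N\times N$ matrix, and let $\omega,\rho_0>0$. Suppose*

1. *$\Sigma\mathbf k_c=\omega\mathbf k_c+g$ for all $c$, where $\Pi g=g$;*
2. *$x^\top\Sigma x\ge\rho_0\|\Pi x\|_2^2$ for all $x$.*

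*Then $\Sigma$ is invertible and*
$$\|\Sigma^{-1}\|_1\lesssim\frac1\omega+\frac1{\rho_0}\Big(1+\frac{\|g\|_2}\omega\Big)\Big(\sqrt N+\frac{d\|g\|_2}\omega\Big).$$

*Proof.* If $\Sigma x=0$, condition 2 gives $\Pi x=0$, and condition 1 then gives $x=0$.

Now let $\Sigma x=e_s$. Set $x'=x-\omega^{-1}\sum_c(\mathbf k_c^\top e_s)\mathbf k_c$ and $y=\Pi x'$. The vector
$$\Sigma x'=\Pi e_s-\omega^{-1}\Big(\sum_c\mathbf k_c^\top e_s\Big)g$$
lies in the range of $\Pi$. Hence $\rho_0\|y\|_2^2\le y^\top\Sigma x'\le\|y\|_2(1+\|g\|_2/\omega)$. Also $\mathbf k_c^\top\Sigma x'=0$, so $\mathbf k_c^\top x'=-g^\top y/\omega$. Therefore
$$\|x\|_1\le1/\omega+\big(\sqrt N+\sqrt2\,d\|g\|_2/\omega\big)\|y\|_2.\qquad∎$$

To check condition 1, write $Z=U\mathbf 1$, let $U_s$ be column $s$, and let $U_{\pm,c}$ be the bank columns. Bank states with different $c$ have disjoint futures, and transitions out of the bank will not depend on $c$. So it suffices to find an involution of the rows that preserves $Z$ and exchanges $U_{+,c}$ with $U_{-,c}$. In that case $g$ is supported on the non-bank hidden states, and
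$$\omega=\frac12\sum_f\frac{(U_{+,c}-U_{-,c})^2}{Z},\qquad g_s=\frac1{\sqrt2}\sum_f\frac{(U_{+,c}-U_{-,c})\,U_s}{Z}.\tag{6}$$
In particular, $|g_s|\le U_s(\{f:U_{+,c}(f)\ne U_{-,c}(f)\})$.

### B.2 Proof of Theorem 2 and the First Bound of Theorem 3

For Theorem 2, let $C=C_O$. For Theorem 3, let $C=C_F$ and $S=C_H$. Set
$$d=\Big\lfloor\frac{\min\{C,S\}}{4\Lambda}\Big\rfloor,\qquad\eta=\sqrt{\frac\Lambda{Cd}}\le\frac1{2d},\qquad q=2^{-L_0}\in\Big(\frac\Lambda{4C_H},\frac\Lambda{2C_H}\Big],$$
and take $m=L$ and $T=2L+1$.

**Construction.** The hidden states are the main and bank states. At times $0,\dots,T$, the visible states are their twins and $\mathsf{idle}$. After $T$, only $r_\pm$ remain.

Each twin receives one address, and the zero address goes to the twin of $\mathsf{main}_+$. All other addresses go to $\mathsf{idle}$. Let $\nu$ be the resulting law at time 0. It gives each twin mass $q$ and gives $\mathsf{idle}$ at least $1/2$. We merge the preamble prefixes that can lead only to $\mathsf{idle}$, so every step has at most $4d+5\le S$ states.

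A hidden state emits a *mark* along with its symbol. In $\mathsf{main}_z$, the mark is uniform on $\{0,+,-,*_z\}$. In $\mathsf{bank}(\sigma,c)$, it is $\sigma$ with probability $\eta$ and 0 otherwise.

The transitions at times $t<T$ are as follows.

- A visible state stays under a deviation with $\alpha=-1$. Under any other action, $\mathsf{idle}$ moves according to $\nu$, and $\bar s$ moves according to $(e_s+\nu)/2$.
- A hidden state moves according to $\nu$ under any deviation.
- Under keep, a bank state re-enters the bank with the same sign. A main state stays, subject to a leak if $1\le t\le L$.

At time $T$, bank states of sign $\sigma$ and their twins move to $r_\sigma$. All other states move to a uniform $r_\pm$.

**Values.** The target is in $\mathsf{main}_+$ at time 1 with probability $1/2$, and any subsequent leak leads to $r_\theta$. Otherwise it draws from $\nu$ and reaches $r_+$ with probability $1/2$, by sign symmetry. This gives the required gap.

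**Belief coverage.** From any state at a time $t<T$, the next state is a draw from $\nu$ with probability at least $1/4$. A twin stays without such a draw with probability at most $1/2$. By induction, through time $T$ each twin has probability in $[q/4,2q]$, and $\mathsf{idle}$ has probability at least $1/8$.

For $1\le t\le T$, the histories whose last observation is visible give
$$x^\top\Sigma_{H,t}x\gtrsim q\sum_{s\text{ visible}}x_s^2+q\sum_{s\text{ hidden}}(x_s+\nu^\top x)^2+(\nu^\top x)^2\gtrsim q\|x\|_2^2.$$
The last step uses $(2d+2)q\le1/2$. After $T$, the histories through a bank twin at time $T$ give the same bound. Assumption C follows for large $\Lambda$.

**Single-step revealing.** Let $1\le t\le T$; at other times the revealing matrix is the identity. Direct computation gives condition 1 of Lemma 8 with
$$g=0,\qquad\omega=\frac{\eta^2}{\eta+1/(2d)}\ge\eta^2d=\frac\Lambda C.$$
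The marks $*_\pm$ contribute $\sum_zx_{\mathsf{main}_z}^2/4$ to the quadratic form, and a visible state $s$ contributes $x_s^2$. The observation $(c,0)$ contributes at least
$$\frac13\Big((1-\eta)\sum_\sigma x_{\mathsf{bank}(\sigma,c)}+\frac1{4d}\sum_zx_{\mathsf{main}_z}\Big)^2.$$
So condition 2 holds with $\rho_0\gtrsim1$. The inverse norm is $\lesssim C/\Lambda+\sqrt d\lesssim C/\Lambda$, which is at most $C$ for large $\Lambda$.

**Multi-step revealing.** Merging rows shows $\Sigma(U_t)\succeq\Sigma(\mathbb O_t)$, so the lower bounds on $\omega$ and $\rho_0$ persist. Flipping all signs is an involution of the required kind. By (6), $\|g\|_2\le2/d$. For Theorem 3 we have $d\ge C/(8\Lambda)$, so $d\omega\ge1/8$. Lemma 8 again gives an inverse norm $\lesssim C/\Lambda$.

**Divergence.** Only excursions from a main twin depend on $\theta$, and their expected number is at most $4qH$. Their symbols are independent uniform noise. The actions determine the number $k$ of hidden steps, and each value of $k$ has probability at most $p^{k-1}$. The path without a leak gives every possible string of marks probability at least $4^{-k}/2$.

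Suppose the excursion ends by a deviation before $T$. Then $\theta$ matters only if a leak is followed by a nonzero bank mark. The $L^1$ distance between the two laws is therefore at most $2k^2\lambda\eta$, and it is zero for $k=1$. The contribution to $\chi^2$ is
$$\lesssim\sum_{k\ge2}p^{k-1}4^kk^4\lambda^2\eta^2\lesssim p\lambda^2\eta^2.$$

Suppose instead that it is still hidden at $T$. It can contain a leak only if $k>L$, and the $L^1$ distance is at most $2k\lambda$. The path without a leak ends in a uniform $r_\pm$. The contribution is
$$\lesssim\sum_{k>L}p^{k-1}4^kk^2\lambda^2\lesssim p2^{-L}\lambda^2\le p\lambda^2\eta^2,$$
because $\eta^{-2}\le C^2\le2^L$. Altogether,
$$\mathrm{KL}(P_+\|P_-)\lesssim qHp\lambda^2\eta^2\asymp\frac{\epsilon^2}{H^3C_AC_HC\min\{C,S\}}.$$
Both claims follow from (5). ∎

### B.3 Proof of the Second Bound of Theorem 3

Given B.2, it suffices to prove the term with $H^4/\ell^2$.

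Let $m=2^k-1$ be the largest number of this form with $8\ell m\le H/8$. Then $m\asymp H/\ell$. Let $\chi_1,\dots,\chi_m$ be the nontrivial characters of $G=\mathbb Z_2^k$. They are orthogonal, have mean zero, and satisfy
$$\sum_j\chi_j(u)\chi_j(v)=|G|\,\mathbf 1\{u=v\}-1.\tag{7}$$
Divide the times $1,\dots,T-1$ into blocks $0,\dots,m$. Blocks 0 and $m$ have length $L$, and the others have length $8\ell$. Set
$$\eta=\frac\Lambda{C_F},\qquad d=\Big\lceil\frac H\eta\Big\rceil,\qquad\rho=H^{-8},\qquad\gamma=\frac{\Lambda m}{\sqrt{C_H}}\le\frac1H,\qquad\xi=\frac{\gamma\lambda\eta}m.$$

#### Construction

Besides the main and bank states, the hidden states are:

- $\mathsf{noise}$, and $\mathsf{copy}_u$ for $u\in G$;
- the *carriers* $\mathsf{in}(j,z,y)$ and $\mathsf{out}(j,z,y)$, for $j\in[m]$, $z=\pm1$ and $y\in\{0,\pm1\}$.

There are $13m+4\le H$ non-bank hidden states. Hidden states emit only their symbol.

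The *persistent* visible states exist at all times $t\ge0$. They are the twins, $\mathsf{end}_v$ for $v\in G$, $r_\pm$ and $\bot$. At time 0 there are also visible states $\star$ and $\mathsf{start}_u$ for $u\in G$.

Addresses beginning with 1 are split equally among the $\mathsf{start}_u$. The others map onto $\star$ and the persistent states, with the zero address going to $\star$. We take the least $L_0$ that permits this, so $2^{L_0}\asymp d$.

**Transitions from visible states.** The state $\star$ moves to $\mathsf{main}_+$ or $\mathsf{noise}$ with equal probability. The state $\mathsf{start}_u$ moves to $\mathsf{noise}$ with probability $1/2$, to $\mathsf{copy}_u$ with probability $1/4$, and to each $\mathsf{in}(j,\chi_j(u),0)$ with probability $1/(4m)$.

Persistent states stay, except that at times $t<T$ a deviation with $\alpha=+1$ makes a twin $\bar s$ *feed* with probability $\rho$. Feeding moves $\bar s$ to $s$, with two exceptions:

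- An in-carrier twin moves to $s$ or $\mathsf{noise}$ with equal probability.
- Before block $m$, a main twin moves to a main state of uniform sign.

**Displays.** At every time $t\le T$, a hidden state $s$ first *displays* with probability $\rho$. Displaying moves it to $\bar s$, with two exceptions:

- A bank state moves to a uniform bank twin.
- $\mathsf{noise}$ moves to its own twin with probability $1/2$, and otherwise to a uniform out-carrier twin.

**Transitions from hidden states.** If there is no display and $t$ lies in block $i$, the following rules apply.

1. The states $\mathsf{noise}$ and $\mathsf{copy}_u$ stay.
2. A carrier is unchanged under keep. Under a deviation, $(z,y)$ becomes $(z\alpha\beta,\alpha)$ if $y=0$, and $(z\alpha y,\alpha)$ otherwise. In this update, in-carrier $j$ reads $\alpha$ as $+1$ if $i=j-1$, and out-carrier $j$ reads $\beta$ as $+1$ if $i\le j$.
3. At the $b$-th step of block $j-1$, in-carrier $j$ then *leaves* with probability $\gamma/(1-(b-1)\gamma)$. Under a deviation it leaves to $\mathsf{main}_{z\alpha}$, using the updated $z$ and the true $\alpha$. Under keep it leaves to $\bot$.
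4. A state that is main at time $t$ stays under keep and moves to $\bot$ under a deviation.
5. A bank state of sign $\sigma$ re-enters the bank with sign $\sigma$ under keep. Under a deviation it moves to $\mathsf{out}(\max\{i,1\},\sigma\alpha\beta,\alpha)$ with probability $\eta$, and otherwise to $\bot$.
6. At the last step of a block, a carrier resulting from these rules has $y$ reset to 0. If $i<m$, a resulting main state is subject to a leak.

Apart from displays, rule 3 makes an in-carrier present from the start of the block leave at each of its steps with probability exactly $\gamma$.

At time $T$, if there is no display:

- $\mathsf{out}(j,z,y)$ moves to $\mathsf{end}_v$ with probability $(1+z\chi_j(v))/|G|$.
- $\mathsf{copy}_u$ moves to $\mathsf{end}_u$.
- $\mathsf{noise}$ moves with equal probability to a uniform $\mathsf{end}_v$ or a uniform $r_\pm$.
- A bank state of sign $\sigma$ moves to $r_\sigma$.
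- Main states and in-carriers move to $\bot$.

Define the *sign of a block* as the $\beta$ of its first deviation times the $\alpha$ of its last deviation, or $+1$ if it has none. Apart from its two exceptions, rule 2 multiplies $z$ by the sign of each block.

**Values.** The target reaches $\mathsf{main}_+$ with probability $1/2$ and avoids all displays with probability $(1-\rho)^T\ge1/2$. Any leak then leads to $r_\theta$. The rewards of its other paths do not depend on $\theta$. This gives the required gap.

#### Multi-step revealing

Fix $1\le t\le T$; at other times the revealing matrix is the identity.

**Condition 2 of Lemma 8.** Consider the displays at time $t$. The symbol $c$ followed by a bank twin contributes at least $\frac\rho2(\sum_\sigma x_{\mathsf{bank}(\sigma,c)})^2$ to the quadratic form. A hidden observation followed by a non-bank twin $\bar s$ contributes at least $\frac\rho2x_s^2$. For an out-carrier, $x_s$ is replaced here by $x_s+x_{\mathsf{noise}}/(12m)$. A visible state contributes $x_s^2$. Hence $\rho_0\gtrsim\rho$.

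**The involution.** Erase the signs $z$ and $\sigma$ from the hidden path. The resulting process depends neither on the initial sign nor on any $\beta$, and flipping the initial sign flips every later sign. Every signed state occurs with both signs, and $\mathsf{copy}_u$ occurs for every $u$. So $Z(f)$ does not depend on the $\beta$'s in $f$, on the index of a final $\mathsf{end}_v$, or on the sign of a final $r_\pm$.

If $f$ has a deviation before $T$, flip the $\beta$ of its first deviation. Otherwise, exchange $r_+$ and $r_-$ as its final state. This involution preserves $Z$ and, by rule 5, exchanges $U_{+,c}$ with $U_{-,c}$.

**The eigenvalue.** For $t<T$, consider futures that begin with $c$, deviate at $t$, and finish in some $\mathsf{end}_v$. Factor out the common probability of their actions and later symbols. Then
$$|U_{+,c}-U_{-,c}|\ge\frac{\eta}{|G|},\qquad Z\le\frac{2\eta+H/d}{|G|}\le\frac{3\eta}{|G|}.$$
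By (6), $\omega\gtrsim\eta$. For $t=T$, the endings $r_\pm$ give $\omega\gtrsim1$.

**The vector $g$.** The columns $U_{\pm,c}$ differ only on futures that end in an out-carrier twin, an $\mathsf{end}_v$, or $r_\pm$. There are three cases.

- The columns of $\mathsf{noise}$ and $\mathsf{copy}_u$ are invariant under the involution, so their entries of $g$ vanish.
- Let $s$ be an out-carrier of index $j$. Futures with no deviation before $T$ contribute nothing, since $s$ cannot reach $r_\pm$. Group the others by the time of their first deviation, and let $j'$ be the index that rule 5 assigns at that time. If $j'=j$, then $s$ ignores that $\beta$, and the involution cancels the sum. If $j'\ne j$, only the endings $\mathsf{end}_v$ contribute, and $\sum_v\chi_{j'}(v)(1\pm\chi_j(v))=0$. Thus $g_s=0$.
- A main state or in-carrier reaches the relevant endings only by leaking and then either becoming an out-carrier or keeping throughout block $m$. Its first symbol is uniform, so $|g_s|\le(\eta+p^L)/d\le2\eta/d$.

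Hence $\|g\|_2\le2\sqrt H\eta/d$. There are $N\lesssim d$ states, and $1/\eta\ge H^{17}$. Lemma 8 gives
$$\|\Sigma(U_t)^{-1}\|_1\lesssim\frac1\eta+H^8\sqrt{H/\eta}\lesssim\frac{C_F}\Lambda.$$
Assumption E follows for large $\Lambda$.

#### Belief coverage

Each persistent state has probability $\gtrsim1/d$ at all times. This settles the times $t>T$.

For $1\le t\le T$, write $\Phi(x)=x^\top\Sigma_{H,t}x$ and $\mathbf u=e_{\mathsf{main}_+}-e_{\mathsf{main}_-}$. Let $x^\perp$ be the component of $x$ orthogonal to $\mathbf u$. Let $F_s$ be the distribution that $\bar s$ feeds. Histories that end in a persistent state followed by a deviation give
$$\Phi(x)\gtrsim\frac1d\Big(\sum_{s\text{ visible}}x_s^2+\rho^2\sum_{s\text{ hidden}}(F_s^\top x)^2\Big)\gtrsim\frac{\rho^2}{Hd}\|x^\perp\|_2^2\ge\frac{H^3}{C_H}\|x^\perp\|_2^2.\tag{8}$$
The extra factor $H$ accounts for the $\mathsf{noise}$ component in the at most $H$ in-carrier feeds.

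If $t=1$, the history through $\star$ extends (8) to all of $x$. If $t-1$ is in block $m$, the main twins do the same. So suppose $t-1$ lies in block $j-1$, with $j\le m$.

Define a test function $w$ of the history. It is zero unless the episode passed through some $\mathsf{start}_u$, was hidden at times $1,\dots,t-1$, and deviated at $t-1$. In that case, $w$ is $\chi_j(u)$ times the signs of blocks $0,\dots,j-1$, with the last block cut off at $t-1$.

We compute $\mathbb E[w\mathbf b]=\mathbb E[we_{s_t}]$ by splitting over paths.

- Paths that start in $\mathsf{noise}$ or $\mathsf{copy}_u$ contribute zero, by flipping the last $\alpha$. The same holds for paths in in-carrier $j$ that have not left by the end of step $t-1$.
- Paths that start in in-carrier $j'\ne j$ depend on $u$ only through $\chi_{j'}(u)$, which is independent of $\chi_j(u)$. They contribute zero.
- Paths on which in-carrier $j$ leaves at $t-1$ and does not leak are in $\mathsf{main}_w$ at time $t$. They contribute $a\mathbf u$ with $a\gtrsim\gamma/m$.
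- The remaining paths have total probability at most $H\gamma/m$, and they are not in a main state at time $t$.

Since $|w|\le1$, Cauchy–Schwarz and (8) give
$$\frac\gamma m|\mathbf u^\top x|\lesssim\sqrt{\Phi(x)}+\frac{H\gamma}m\|x^\perp\|_2\lesssim\Big(1+\frac\Lambda{\sqrt H}\Big)\sqrt{\Phi(x)}.$$
We have $\gamma/m=\Lambda/\sqrt{C_H}$ and $H\ge\Lambda^2$. Together with (8), this shows $\Phi(x)\gtrsim\Lambda^2\|x\|_2^2/C_H$. Assumption C follows.

#### Divergence

Only excursions from $\star$, from $\mathsf{start}_u$, or from an in-carrier twin can depend on $\theta$. A main twin feeds a uniform sign as long as leaks remain, and the other twins cannot lead to a leak.

In these three kinds of excursion, the symbols are independent uniform noise. Given the actions, only the final time and state matter. The endings whose probability can depend on $\theta$ are the out-carrier twins, the $\mathsf{end}_v$, and $r_\pm$.

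Each such excursion starts in $\mathsf{noise}$ with probability $1/2$. So, under either model, every possible ending of these three types has probability $\gtrsim\rho/H$, $\gtrsim1/H$ and $\gtrsim1$, respectively.

Let $\psi$ be the conditional probability of leaking and then becoming an out-carrier. A display from that out-carrier at any given time has probability at most $\rho\psi$. The three types of ending therefore contribute to $\chi^2$, up to constants, at most
$$\rho H^2\psi^2,\qquad H\psi^2,\qquad(H\lambda)^2\,\mathbf 1\{\text{no deviation in block }m\}.\tag{9}$$

The parameter ranges give $H^3C_HC_F^2\le C_H^3\le16^L$. Hence $p^LH^3\lambda^2\lesssim\xi^2$, and the third term of (9) averages to $O(\xi^2)$ in every case. We bound the first two terms separately for each kind of excursion.

**From $\star$.** Here $\psi\le H\lambda$, and $\psi=0$ if block 0 has a deviation. The average contribution is $\lesssim p^LH^3\lambda^2\lesssim\xi^2$.

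**From an in-carrier twin.** Here $\psi\le H\gamma\cdot m\lambda\cdot\eta\le H^3\xi$. Each excursion contributes $O(H^7\xi^2)$, and their expected number is at most $\rho H=H^{-7}$.

**From $\mathsf{start}_u$.** Again $\psi\le H^3\xi$, so the first term of (9) is at most $\xi^2$. The probability that some block has no deviation is at most $mp^{8\ell}+2p^L\lesssim H^{-7}$. That event contributes $O(\xi^2)$ through the second term.

It remains to treat the endings $\mathsf{end}_v$ when every block has a deviation. A path that leaks and reaches such an ending must then do the following, for some $j$:

1. start in in-carrier $j$;
2. leave at the last deviation of block $j-1$;
3. leak at the end of that block;
4. become out-carrier $j$ at the first deviation of block $j$, and never display.

This path has probability $(1-\rho)^T\xi/4$, whatever the value of $j$. Its final sign is $\theta\chi_j(u)\Gamma$, where $\Gamma$ is the product of the signs of all blocks. Indeed, rule 3 supplies the $\alpha$ that the in-carrier omitted in block $j-1$, and rule 5 supplies the first $\beta$ of block $j$.

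Since $\Gamma$ does not depend on $j$, (7) yields
$$P_+(\mathsf{end}_v)-P_-(\mathsf{end}_v)=\frac{(1-\rho)^T\xi\,\Gamma}2\Big(\mathbf 1\{v=u\}-\frac1{|G|}\Big).$$
The state $\mathsf{copy}_u$ gives $P_-(\mathsf{end}_u)\gtrsim1$, and $\mathsf{noise}$ gives $P_-(\mathsf{end}_v)\gtrsim1/|G|$ for every $v$. These endings therefore contribute $O(\xi^2)$ to $\chi^2$.

Summing the contributions,
$$\mathrm{KL}(P_+\|P_-)\lesssim\xi^2\asymp\frac{\epsilon^2}{H^2m^2C_HC_F^2}\asymp\frac{\epsilon^2\ell^2}{H^4C_HC_F^2}.$$
Equation (5) gives the $H^4/\ell^2$ term. Taking the harder of this instance and the one in B.2 proves Theorem 3. ∎
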